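\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\otheta}{\overline{\theta}}
\newcommand{\hDelta}{\widehat{\Delta}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Best-of-Both-Worlds Guarantee\\ for Best-arm Identification in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

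\begin{abstract}
We revisit fixed-budget best-arm identification (BAI) in linear bandits whose parameter may change over time. \citet{xiong} proved that their algorithm \textsf{P1-RAGE} is robust to arbitrary non-stationarity and also has an instance-dependent error rate in stationary environments. Their proof divides the horizon into phases, controls one event per phase, and then optimizes the phase lengths. We give a short proof of the full theorem, for the same algorithm, that uses one exponential supermartingale inequality and a deterministic induction on time. The resulting stationary bound is slightly stronger: its prefactor is $2K$ for $K$ arms, whatever the budget, and its complexity omits the additive term whose necessity was left open.
\end{abstract}

\section{INTRODUCTION}

An adaptive A/B test saves samples by sending less traffic to treatments that look poor. If customer behavior drifts, however, the test must still be able to recognize a treatment that started badly and was best over the whole period. Randomized allocation with inverse-propensity score (IPS) estimates serves both purposes. For treatments described by feature vectors, \citet{xiong} proved this with their algorithm \textsf{P1-RAGE}.

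The hard part of their theorem is the stationary case, because of a feedback loop: the estimates determine the allocation, and the allocation determines the variance of later estimates. The original proof breaks the loop with a schedule of checkpoints, one for each dyadic scale of gaps. This gives a bound that depends on the schedule, and a second argument is needed to choose the schedule and simplify the bound.

We show that no schedule is needed. Let $T$ be the budget, $\Delta_x$ the gap of arm $x$, and $\Delta$ the smallest positive gap. Let $M_t(x)$ be the \emph{cumulative} error of the IPS estimate of $\Delta_x$. Our proof maintains the single invariant
\begin{equation}
\label{eq:invariant}
|M_t(x)|<\tfrac12\,(t\Delta_x+T\Delta)\qquad\text{for every arm }x.
\end{equation}
At $t=T$ it forces a correct recommendation. If it holds before time $t$, then the variance accumulated by $M_t(x)$ is at most a fixed multiple of the same quantity $t\Delta_x+T\Delta$. Since the variance is proportional to the allowed error, one exponential parameter works for all arms, times and scales.

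Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} states the model, the algorithm and the theorem to be proved. Sections~\ref{sec:nonstat} and~\ref{sec:stat} give our non-stationary and stationary bounds, and Section~\ref{sec:conclusion} concludes. The complete proofs are in Appendices~\ref{app:nonstat} and~\ref{app:stat}.

\section{RELATED WORK}
\label{sec:related}

The designs for differences of arms used in linear BAI are due to \citet{soare}. \citet{fiez} combined them with dyadic elimination in the algorithm \textsf{RAGE}. Both works assume a stationary environment.

\textbf{Best of both worlds for BAI.} \citet{abbasi} introduced this problem for multi-armed bandits and proposed the algorithm \textsf{P1}, whose analysis also optimizes over phase lengths. The closest work to ours is \citet{xiong}, to whom the algorithm and the theorem studied here are due. We know of no proof of that theorem other than theirs. From it we keep the idea of comparing the algorithm's active sets with sets of arms of small true gap (their Lemmas 1--3), which we prove in the form we need as Lemma~\ref{lem:design}. More recently, \citet{maynard} determined the arm-set-dependent complexity of the purely non-stationary problem using a static design, and \citet{zhan} proved polynomial identification rates for Tsallis-INF. These results concern other algorithms.

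\textbf{Gap-dependent variance.} Bounding the variance of an IPS estimate by the gap being estimated is an idea from regret minimization in contextual bandits \citep{dudik,agarwal}. In particular, \citet{agarwal} show by induction that true and estimated regrets agree up to a factor of two and an additive term. Our induction follows that pattern. What we add is the choice of the additive term $T\Delta/t$, which fits the argument to a fixed budget.

\textbf{Concentration and optimal design.} Lemma~\ref{lem:conc} is the standard supermartingale bound behind the inequality of \citet{freedman}; see \citet{beygelzimer} for its use with IPS estimates and \citet{howard} for time-uniform versions. Lemma~\ref{lem:dim} adapts the usual trace argument for the lower bound in the theorem of \citet{kw}.

\section{PRELIMINARIES}
\label{sec:prelim}

\textbf{Notation.} We write $[T]=\{1,\dots,T\}$. A \emph{design} is a probability distribution $\lambda$ on a finite set $\X\subset\R^d$, and $A(\lambda)=\E_{x\sim\lambda}[xx^\top]$. For positive semi-definite $A$, let $\Norm{y}_{A^{-1}}=\sup\{v^\top y: v^\top Av\le1\}\in[0,\infty]$, which equals $\sqrt{y^\top A^{-1}y}$ when $A$ is invertible. This quantity satisfies the triangle inequality, and for designs $\lambda,\mu$ and $w>0$,
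\begin{equation}
\label{eq:mono}
\lambda\ge w\mu\quad\Longrightarrow\quad \Norm{y}^2_{A(\lambda)^{-1}}\le w^{-1}\Norm{y}^2_{A(\mu)^{-1}}.
\end{equation}

\textbf{Classical tools.} We use three results without proof.
\begin{itemize}
\item \emph{Kiefer--Wolfowitz} \citep{kw}. If $\X$ spans $\R^d$, then $\min_\lambda\max_{x\in\X}\Norm{x}^2_{A(\lambda)^{-1}}=d$. We fix a minimizer $\lambda^*$, called a G-optimal design.
\item \emph{Ville's inequality} \citep{ville}. A nonnegative supermartingale with $W_0=1$ satisfies $\Prob(\exists t: W_t\ge u)\le 1/u$ for $u>0$.
\item \emph{Azuma--Hoeffding} \citep{azuma}, needed only when $d=1$. Martingale differences with $|\xi_t|\le\beta$ satisfy $\Prob(\sum_{t\le T}\xi_t\ge u)\le\exp(-u^2/(2T\beta^2))$ for $u>0$.
\end{itemize}

\subsection{Problem Formulation}

The model is that of \citet{xiong}. The arm set $\X$ spans $\R^d$ and has $K\ge2$ elements. Unknown parameters $\theta_1,\dots,\theta_T$ are fixed in advance, with $|x^\top\theta_t|\le1$ for all $x$ and $t$. In round $t$ the learner plays $x_t\in\X$ and observes $r_t=x_t^\top\theta_t+\epsilon_t$. The noise $\epsilon_t\in[-1,1]$ has mean zero and is independent of $x_t$ and the past. The environment is \emph{stationary} if every $\theta_t$ equals the same $\theta$.

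Let $\otheta_T=\frac1T\sum_t\theta_t$. The target is the maximizer $x_*$ of $x^\top\otheta_T$ over $\X$, assumed unique. We define
\[
\Delta_x=(x_*-x)^\top\otheta_T\in[0,2],\qquad
\Delta=\min_{x\ne x_*}\Delta_x,\qquad
i_0=\lceil\log_2(1/\Delta)\rceil+1,
\]
so that $\Delta_{x_*}=0$ in our convention, and
\begin{equation}
\label{eq:rho}
\rho=\inf_\lambda\max_{x\ne x_*}\frac{\Norm{x_*-x}^2_{A(\lambda)^{-1}}}{\Delta_x}.
\end{equation}

\subsection{\textsf{P1-RAGE} and Its Known Guarantee}

Algorithms~\ref{alg:main} and~\ref{alg:elim} restate \textsf{P1-RAGE}. We have written the elimination loop in closed form. Because the sets $\X^{(i)}$ are nested, $I$ is exactly the set of levels that the original loop visits. Ties may be broken by any rule based on the past.

\begin{algorithm}[ht]
\caption{\textsf{P1-RAGE} \citep{xiong}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} budget $T$, arms $\X$, integer $m\ge0$. Set $\lambda_1=\lambda^*$.
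\FOR{$t=1,\dots,T$}
\STATE Draw $x_t\sim\lambda_t$, observe $r_t$, and set $\htheta_t=\frac1t\sum_{s=1}^tA(\lambda_s)^{-1}x_sr_s$
\STATE Set $\lambda_{t+1}=\textsf{RAGE-Elimination}(\htheta_t,m)$
\ENDFOR
\RETURN $\hx_T\in\argmax_{x\in\X}x^\top\htheta_T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsf{RAGE-Elimination}$(\htheta,m)$ \citep{xiong}}
\label{alg:elim}
\begin{algorithmic}[1]
\STATE Take $\hx\in\argmax_{x\in\X}x^\top\htheta$ and set $\hDelta_x=(\hx-x)^\top\htheta$
\STATE Set $\X^{(0)}=\X$ and $\X^{(i)}=\{x\in\X:\hDelta_x\le2^{1-i}\}$ for $1\le i\le m$
\STATE Set $I=\{0\le i\le m:|\X^{(i)}|\ge2\}$
\STATE For $i\in I$, take $\lambda^{(i)}\in\argmin_\lambda\max_{z,z'\in\X^{(i)}}\Norm{z-z'}^2_{A(\lambda)^{-1}}$
\RETURN $\frac12\lambda^*+\frac1{2|I|}\sum_{i\in I}\lambda^{(i)}$
\end{algorithmic}
\end{algorithm}

The main theorem of \citet[Theorem 2]{xiong} gives absolute constants $c,c'>0$ with the following properties. In every environment,
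\begin{equation}
\label{eq:old-nonstat}
\Prob(\hx_T\ne x_*)\le K\exp(-c'T\Delta^2/d).
\end{equation}
In a stationary environment with $m\ge i_0$,\footnote{This statement implicitly requires $i_0\ge1$, that is, $\Delta<2$, since otherwise its prefactor is zero. Theorem~\ref{thm:stat} also covers $\Delta=2$.}
\begin{equation}
\label{eq:old-stat}
\Prob(\hx_T\ne x_*)\le 2i_0KT\exp\left(-\frac{cT}{H}\right),\qquad
H=\frac{mi_0\rho}{\Delta}+\frac{m\sqrt d}{\Delta}\inf_\lambda\max_{x\ne x_*}\Norm{x_*-x}_{A(\lambda)^{-1}}.
\end{equation}

\section{\textsf{P1-RAGE} IN GENERAL NON-STATIONARY ENVIRONMENTS}
\label{sec:nonstat}

Both halves of the theorem rest on the same concentration inequality. For an arm $x$, define the cumulative error and its variance proxy by
\[
M_t(x)=\sum_{s=1}^t(x_*-x)^\top\left(A(\lambda_s)^{-1}x_sr_s-\theta_s\right),\qquad
V_t(x)=\sum_{s=1}^t\Norm{x_*-x}^2_{A(\lambda_s)^{-1}}.
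\]

\begin{lemma}
\label{lem:conc}
In any environment, for $x\in\X$, $\sigma\in\{-1,1\}$, $a>0$ and $0<\eta\le1/(8d)$,
\[
\Prob\big(\exists t\in[T]:\ \sigma M_t(x)\ge a+2\eta V_t(x)\big)\le e^{-\eta a}.
\]
\end{lemma}

The G-optimal half of each allocation guarantees $V_T(x)\le8dT$. Inserting this into the lemma gives \eqref{eq:old-nonstat}.

\begin{theorem}[Non-stationary error probability]
\label{thm:nonstat}
For every $m$ and every sequence $\theta_1,\dots,\theta_T$, Algorithm~\ref{alg:main} satisfies
\[
\Prob(\hx_T\ne x_*)\le K\exp\left(-\frac{T\Delta^2}{64d}\right).
\]
\end{theorem}

Appendix~\ref{app:nonstat} proves both statements. This half was already short in \citet{xiong}, and our argument for it is essentially theirs.

\section{\textsf{P1-RAGE} IN STATIONARY ENVIRONMENTS}
\label{sec:stat}

In a stationary environment we use Lemma~\ref{lem:conc} with a better bound on $V_t(x)$. We describe the idea before stating the result.

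\textbf{Accuracy controls variance.} For $\alpha>0$, call a vector $\htheta$ \emph{$\alpha$-accurate} if
\begin{equation}
\label{eq:accurate}
\big|(x_*-x)^\top(\htheta-\theta)\big|<\tfrac12(\Delta_x+\alpha)\qquad\text{for all }x\in\X.
\end{equation}
Given such a vector with $\alpha\ge2^{-m}$, consider the last level of Algorithm~\ref{alg:elim} that contains both $x$ and $x_*$. All its arms have gap $O(\Delta_x+\min\{\alpha,2\})$. Its design therefore makes the next variance in direction $x_*-x$ at most $O((m+1)\rho)$ times that quantity.

\textbf{Variance controls accuracy.} Since $M_t(x)=t\,(x_*-x)^\top(\htheta_t-\theta)$, the invariant \eqref{eq:invariant} says exactly that $\htheta_t$ is $(T\Delta/t)$-accurate. Adding up the variances for $\alpha=T\Delta/s$, $s<t$, gives a truncated harmonic sum, which is the source of the factor $i_0$. Lemma~\ref{lem:conc} then yields the invariant at time $t$.

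\begin{theorem}[Stationary error probability]
\label{thm:stat}
In a stationary environment, Algorithm~\ref{alg:main} with $m\ge i_0$ satisfies
\[
\Prob(\hx_T\ne x_*)\le 2K\exp\left(-\frac{T\Delta}{1536\,(m+1)(i_0+2)\,\rho}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:stat}. For $m\ge i_0\ge1$ we have $(m+1)(i_0+2)\le6mi_0$, $mi_0\rho/\Delta\le H$ and $2K\le2i_0KT$. Hence Theorem~\ref{thm:stat} implies \eqref{eq:old-stat} with $c=1/9216$. Together with Theorem~\ref{thm:nonstat}, this proves the whole of the original theorem. We have not optimized the absolute constants.

\begin{remark}[Comparison with the original proof]
\citet{xiong} introduce $i_0$ checkpoints with one event each, bound the probability of each event given the earlier ones, and take a union bound over arms, times and scales. This produces a min--max expression over schedules (their Theorem 3). They reduce it to $H$ by choosing a gap-dependent schedule, summing by parts, and exchanging a maximum with an infimum (their Theorem 4). Our proof bypasses both intermediate theorems. Its only union bound is over arms and signs, and the rest is a deterministic induction containing one integral.
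\end{remark}

\textbf{The additive term.} \citet{xiong} ask whether the second term of $H$, which comes from the range of the IPS estimator, can be removed. Theorem~\ref{thm:stat} shows that it can, with the estimator unchanged. The reason is elementary: because gaps are at most $2$, we have $d\le4\rho$ whenever $d\ge2$ (Lemma~\ref{lem:dim}). Thus $\sqrt d\,\inf_\lambda\max_x\Norm{x_*-x}_{A(\lambda)^{-1}}\le\sqrt{4\rho}\sqrt{2\rho}=\sqrt8\,\rho$, and the first term of $H$ already dominates the second up to a constant. The same fact lets the crude range bound $8d$ serve in both kinds of environment.

\section{CONCLUSIONS AND FUTURE WORK}
\label{sec:conclusion}

The two guarantees of \textsf{P1-RAGE} follow from one supermartingale inequality with two bounds on the variance. One bound comes from the G-optimal design, and the other from the invariant \eqref{eq:invariant}. Our argument does not decide whether the factors $m$ and $i_0$ are necessary, or whether $\rho/\Delta$ is the best stationary complexity available to a robust algorithm on a general arm set.

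\appendix

\section{ERROR PROBABILITY IN NON-STATIONARY ENVIRONMENTS}
\label{app:nonstat}

Every allocation satisfies $\lambda_s\ge\lambda^*/2$. So $A(\lambda_s)$ is invertible, and \eqref{eq:mono} and the Kiefer--Wolfowitz theorem give, for all $x\in\X$,
\begin{equation}
\label{eq:crude}
\Norm{x}^2_{A(\lambda_s)^{-1}}\le2d,\qquad \Norm{x_*-x}^2_{A(\lambda_s)^{-1}}\le8d.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $y=x_*-x$ and $Z_s=y^\top A(\lambda_s)^{-1}x_sr_s$. Write $\E_s$ for expectation given the history before $x_s$ is drawn. We have $|r_s|\le2$, $\E_s[r_s^2\mid x_s]\le2$ and $\E_s[x_sx_s^\top]=A(\lambda_s)$. With Cauchy--Schwarz and \eqref{eq:crude}, these give
\[
|Z_s|\le8d,\qquad \E_sZ_s=y^\top\theta_s,\qquad \E_sZ_s^2\le2\Norm{y}^2_{A(\lambda_s)^{-1}}.
\]
Since $|\eta Z_s|\le1$ and $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E_se^{\sigma\eta Z_s}\le1+\sigma\eta\,\E_sZ_s+\eta^2\E_sZ_s^2
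\le\exp\left(\sigma\eta\,y^\top\theta_s+2\eta^2\Norm{y}^2_{A(\lambda_s)^{-1}}\right).
\]
Thus $\exp(\sigma\eta M_t(x)-2\eta^2V_t(x))$ is a nonnegative supermartingale starting at $1$. Apply Ville's inequality at level $e^{\eta a}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonstat}]
Take $a=T\Delta/2$ and $\eta=\Delta/(32d)\le1/(8d)$. By \eqref{eq:crude}, $a+2\eta V_T(x)\le T\Delta$. If $\hx_T=x\ne x_*$, then $(x_*-x)^\top\htheta_T\le0$, so $-M_T(x)\ge T\Delta_x\ge T\Delta$. By Lemma~\ref{lem:conc}, this has probability at most $\exp(-T\Delta^2/(64d))$ for each $x$. Sum over $x$.
\end{proof}

\section{ERROR PROBABILITY IN STATIONARY ENVIRONMENTS}
\label{app:stat}

Throughout this appendix, $\kappa=48(m+1)\rho$ and $L=i_0+2$. The proof uses two deterministic facts about designs, Lemmas~\ref{lem:design} and~\ref{lem:dim}, which are proved directly after it.

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
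We must show that the error probability is at most $2K\exp(-T\Delta/(32\kappa L))$. First let $d\ge2$, so that $\kappa\ge12d$ by Lemma~\ref{lem:dim}. We may assume $T\Delta\ge1$, since otherwise the bound exceeds $1$.

\textbf{The good event.} Apply Lemma~\ref{lem:conc} with $a=T\Delta/4$ and $\eta=1/(8\kappa L)\le1/(8d)$ to every arm and both signs. With probability at least $1-2K\exp(-T\Delta/(32\kappa L))$,
\begin{equation}
\label{eq:good}
|M_t(x)|<\frac{T\Delta}{4}+\frac{V_t(x)}{4\kappa L}\qquad\text{for all }t\in[T],\ x\in\X.
\end{equation}
Fix an outcome for which \eqref{eq:good} holds.

\textbf{Induction.} We claim that $\htheta_t$ is $(T\Delta/t)$-accurate for every $t\in[T]$. Suppose this holds at all times $1\le s<t$, which is vacuous for $t=1$. The first term of $V_t(x)$ is at most $8d\le\kappa T\Delta$ by \eqref{eq:crude}. For $1\le s<t$ we have $T\Delta/s\ge\Delta\ge2^{-m}$, so Lemma~\ref{lem:design} bounds the term belonging to $\lambda_{s+1}$. Therefore
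\begin{align*}
\frac{V_t(x)}{\kappa}
&\le T\Delta+\sum_{s=1}^{t-1}\left(\Delta_x+\min\left\{\frac{T\Delta}{s},2\right\}\right)
\le T\Delta+t\Delta_x+\int_0^T\min\left\{\frac{T\Delta}{s},2\right\}ds\\
&=t\Delta_x+T\Delta\left(2+\ln\frac2\Delta\right)
\le L\,(t\Delta_x+T\Delta),
\end{align*}
where we used $0\le\ln(2/\Delta)\le\log_2(2/\Delta)\le i_0$. Substituting into \eqref{eq:good} gives
\[
t\,\big|(x_*-x)^\top(\htheta_t-\theta)\big|=|M_t(x)|<\frac{T\Delta}4+\frac{t\Delta_x+T\Delta}{4}\le\frac{t\Delta_x+T\Delta}{2},
\]
which is the claim at time $t$.

\textbf{Correctness.} In particular, $\htheta_T$ is $\Delta$-accurate. By Lemma~\ref{lem:design}, the gap of $\hx_T$ is less than $\Delta$, so $\hx_T=x_*$.

\textbf{Dimension one.} Let $d=1$ and $b=\max_{x\in\X}|x|$. Each optimal design in the algorithm maximizes the scalar $A(\lambda)$, so $x_t^2=A(\lambda_t)=b^2$ and $\htheta_T=\theta+\frac1T\sum_t\epsilon_t/x_t$. An error requires $\theta\,\htheta_T\le0$, which has probability at most $\exp(-Tb^2\theta^2/2)$ by Azuma--Hoeffding. For any $x\ne x_*$,
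\[
\rho\ge\frac{(x_*-x)^2}{b^2\Delta_x}=\frac{\Delta_x}{b^2\theta^2}\ge\frac{\Delta}{b^2\theta^2}.
\]
So the error probability is at most $\exp(-T\Delta/(2\rho))$, which is below the stated bound.
\end{proof}

\subsection{Properties of the Designs}

\begin{lemma}
\label{lem:design}
Run Algorithm~\ref{alg:elim} on an $\alpha$-accurate vector $\htheta$, where $\alpha\ge2^{-m}$. Then $\Delta_{\hx}<\alpha$, and the returned design $\lambda$ satisfies
\[
\Norm{x_*-x}^2_{A(\lambda)^{-1}}\le\kappa\,\big(\Delta_x+\min\{\alpha,2\}\big)\qquad\text{for all }x\in\X.
\]
\end{lemma}

\begin{proof}
For $z\in\X$ let $h_z=(x_*-z)^\top\htheta$. Accuracy \eqref{eq:accurate} means that $\frac12(\Delta_z-\alpha)<h_z<\frac12(3\Delta_z+\alpha)$. Since $h_{\hx}\le0$, taking $z=\hx$ gives $\Delta_{\hx}<\alpha$ and $-\alpha/2<h_{\hx}\le0$. As $\hDelta_z=h_z-h_{\hx}$, it follows that
\begin{equation}
\label{eq:compare}
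\hDelta_z\le\tfrac32\Delta_z+\alpha\qquad\text{and}\qquad\Delta_z\le2\hDelta_z+\alpha\qquad\text{for all }z\in\X.
\end{equation}

The variance bound is trivial for $x=x_*$, so fix $x\ne x_*$. Let $i\le m$ be the last level with $x,x_*\in\X^{(i)}$, and note that $i\in I$. We have
\[
2^{-i}\le\tfrac32\Delta_x+\alpha.
\]
For $i=m$ this follows from $\alpha\ge2^{-m}$. For $i<m$, one of $x,x_*$ has estimated gap above $2^{-i}$, and the first inequality in \eqref{eq:compare} applies.

Every $z\in\X^{(i)}$ has $\Delta_z\le4\cdot2^{-i}+\alpha\le6\Delta_x+5\alpha$. Here the first step uses \eqref{eq:compare} if $i\ge1$ and $\Delta_z\le2$ if $i=0$. Using $\Delta_z\le2$ once more,
\[
\Delta_z\le G:=6\big(\Delta_x+\min\{\alpha,2\}\big)\qquad\text{for all }z\in\X^{(i)}.
\]
By the optimality of $\lambda^{(i)}$, the triangle inequality through $x_*$, and the definition \eqref{eq:rho} of $\rho$,
\[
\Norm{x_*-x}^2_{A(\lambda^{(i)})^{-1}}
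\le\inf_\mu\max_{z,z'\in\X^{(i)}}\Norm{z-z'}^2_{A(\mu)^{-1}}
\le4\inf_\mu\max_{z\in\X^{(i)}}\Norm{x_*-z}^2_{A(\mu)^{-1}}
\le4\rho G.
\]
Finally $\lambda\ge\lambda^{(i)}/(2(m+1))$, so \eqref{eq:mono} gives $\Norm{x_*-x}^2_{A(\lambda)^{-1}}\le8(m+1)\rho G$, as required.
\end{proof}

\begin{lemma}
\label{lem:dim}
If $d\ge2$, then $\rho\ge d/4$.
\end{lemma}

\begin{proof}
By \eqref{eq:mono}, mixing in an arbitrarily small amount of $\lambda^*$ shows that the infimum in \eqref{eq:rho} may be taken over designs with $A(\lambda)$ invertible. Fix such a design and choose coordinates in which $A(\lambda)$ is the identity. Let $P$ be the orthogonal projection onto $x_*^\perp$. Then
\[
\E_{x\sim\lambda}\Norm{x_*-x}_2^2\ge\E_{x\sim\lambda}\Norm{Px}_2^2=\operatorname{tr}P\ge d-1\ge d/2.
\]
So some $x\ne x_*$ has $\Norm{x_*-x}^2_{A(\lambda)^{-1}}\ge d/2$, while $\Delta_x\le2$.
\end{proof}

\end{document}
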